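\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{defin}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\K{\mathcal{K}}
\def\Ki{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\def\U{\mathcal{U}}
\def\I{\mathcal{I}}
\def\AL{\mathcal{AL}}
\def\mer{\hfill $\circ$}

\begin{document}

\title{A short proof of the characterization of strong iISS for time-varying impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For time-varying impulsive systems whose flow and jump maps satisfy growth, continuity and Lipschitz conditions uniformly in time, Haimovich, Mancilla-Aguilar and Cardone showed that strong integral input-to-state stability (iISS) is equivalent to strong zero-input global uniform asymptotic stability (0-GUAS) together with the uniformly bounded-energy input bounded-state (UBEBS) property. This paper gives a short, self-contained proof of their theorem, with the same hypotheses and the same iISS gain. The proof rests on a single perturbation lemma and needs neither an induction along the trajectory nor an $\epsilon$-$\delta$ characterization of iISS. It also expresses the decaying term of the iISS estimate through that of the zero-input system.
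\end{abstract}

\section{Introduction}

The state of an impulsive system follows a differential equation except at a prescribed discrete set of times, at which it is reset. For such a system, convergence to the origin can be measured against elapsed time, as in \cite{HLT08}, or against elapsed time plus the number of resets. The resulting stability notions are called weak and strong, respectively.

Integral input-to-state stability (iISS) \cite{S98} asks that the state be bounded by a transient due to the initial condition plus a function of the input energy. It implies global uniform asymptotic stability under zero input (0-GUAS). It also implies that bounded initial states and bounded input energy give uniformly bounded trajectories (UBEBS). Angeli, Sontag and Wang \cite{ASW00} proved by Lyapunov methods that these two properties together imply iISS for time-invariant differential equations. Haimovich and Mancilla-Aguilar \cite{HM18} found a trajectory-based proof for time-varying and switched systems. With Cardone \cite{HMC19}, they extended it to strong stability of impulsive systems, under the regularity conditions of Definition~\ref{def:A} below and with no bound on the impulse frequency. Without such a bound, the weak version is false \cite{HM19non}. Later work relaxed the Lipschitz condition on the jump map \cite{HM20} and treated infinite-dimensional systems \cite{MRH23}.

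The proofs in \cite{HM18,HMC19,HM20,MRH23} share a plan with four parts. Forced and unforced solutions are compared on intervals of bounded length. The additive constant in the UBEBS estimate is removed. An $\epsilon$-$\delta$ characterization of iISS is derived along the lines of \cite[Lemma~2.7]{SW95}. Finally, its three conditions are verified, the last by a pigeonhole argument. The two middle parts carry much of the work. In \cite{HMC19}, the second (Lemma~3.3 there) is an induction over an infinite partition of the time axis, which must be shown not to accumulate. The third (Theorem~3.2 there) constructs a $\KL$ function by regularizing and inverting a two-parameter family of convergence times.

In this paper, we prove the theorem of \cite{HMC19} without either of these two parts. Two observations make this possible. First, UBEBS already bounds the whole trajectory, so the present state can be estimated from its recent past alone and nothing has to be propagated by induction. This gives an iISS estimate for initial states in the unit ball, with the $\KL$ function of the zero-input system. Second, it then suffices to bound the time needed to reach this one ball, and the global $\KL$ function can be written down directly.

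The Gronwall comparison, including inequality (\ref{eq:split}), and the pigeonhole argument for inputs whose energy is dominated by the initial state are taken from \cite{HM18,HMC19} and proved again here. Restarting the comparison a fixed time before the present is a familiar device from proofs of upper semicontinuity of attractors; see, e.g., \cite{HLR88}. Perturbation bounds that retain the nominal $\KL$ function are known for hybrid systems \cite[Ch.~7]{GST12}. Combining a local property with a uniform reaching time is in the spirit of the superposition theorems of \cite{MW18}. Our contribution is the shorter proof assembled from these ideas, and the estimate (\ref{eq:main}) that it yields.

\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $[v]_+:=\max\{v,0\}$. The class $\K$ consists of the continuous, strictly increasing functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero, and $\Ki$ of its unbounded members. A function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is of class $\KL$ if it is of class $\Ki$ in its first argument and decreases monotonically to zero in its second. The supremum of an empty set of nonnegative numbers is zero.

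\section{Problem Statement}

\subsection{Impulsive systems}

We work in the setting of \cite{HMC19}. Let $\I$ be the collection of the sets $\sigma\subset(0,\infty)$ having finitely many points in each bounded interval, and put $n^\sigma_{(a,b]}:=\#(\sigma\cap(a,b])$. Let $\U$ be the set of Lebesgue measurable, locally bounded functions $u:\R_{\ge0}\to\R^m$. Given $f,g:\R_{\ge0}\times\R^n\times\R^m\to\R^n$, an input $w=(u,\sigma)\in\U\times\I$ drives the system
\begin{subequations}\label{eq:is}
\begin{align}
\dot x(t)&=f(t,x(t),u(t)), && t\notin\sigma,\\
x(t)&=x(t^-)+g(t,x(t^-),u(t)), && t\in\sigma.
\end{align}
\end{subequations}
For each $u\in\U$, the map $(t,\xi)\mapsto f(t,\xi,u(t))$ is assumed to satisfy the Carath\'eodory conditions: it is measurable in $t$, continuous in $\xi$, and dominated on each compact set by an integrable function of $t$.

A solution starting at $t_0\ge0$ is a right-continuous function $x:[t_0,T_x)\to\R^n$, locally absolutely continuous between impulse times and with left limits at them, such that
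\begin{multline}\label{eq:int}
x(t)=x(t_0)+\int_{t_0}^t f(s,x(s),u(s))\,ds\\
+\sum_{\tau\in\sigma\cap(t_0,t]}g(\tau,x(\tau^-),u(\tau)).
\end{multline}
We write $\T(t_0,x_0,w)$ for the set of maximal solutions with $x(t_0)=x_0$. Uniqueness is not assumed. By the Carath\'eodory existence and continuation theorems \cite[Sec.~I.5]{Hale80}, applied between impulse times, this set is nonempty and a maximal solution with $T_x<\infty$ is unbounded.

\subsection{Stability definitions}

Given an input $w=(u,\sigma)$ and a gain $(\rho_1,\rho_2)\in\Ki\times\Ki$, define the \emph{length} and the \emph{energy} of an interval $[a,b]$ by
\begin{align*}
\ell(a,b)&:=b-a+n^\sigma_{(a,b]},\\
E(a,b)&:=\int_a^b\rho_1(|u(s)|)\,ds+\sum_{\tau\in\sigma\cap(a,b]}\rho_2(|u(\tau)|).
\end{align*}
Both are finite and additive over adjacent intervals. In the notation of \cite{HMC19}, $E(a,b)=\|w_{(a,b]}\|_{(\rho_1,\rho_2)}$.

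\begin{defin}\label{def:stab}
Let $\S\subset\I$. Uniformly over $\S$, system (\ref{eq:is}) is
\begin{enumerate}[a)]
\item \emph{strongly 0-GUAS} if there is $\beta\in\KL$ such that, when $u\equiv0$,
\begin{equation}\label{eq:guas}
|x(t)|\le\beta(|x_0|,\ell(t_0,t));
\end{equation}
\item \emph{UBEBS} if there are a gain, $\alpha\in\Ki$ and $c\ge0$ such that
\begin{equation}\label{eq:ubebs}
\alpha(|x(t)|)\le|x_0|+E(t_0,t)+c;
\end{equation}
\item \emph{strongly iISS} if there are a gain, $\tilde\alpha\in\Ki$ and $\tilde\beta\in\KL$ such that
\begin{equation}\label{eq:iiss}
\tilde\alpha(|x(t)|)\le\tilde\beta(|x_0|,\ell(t_0,t))+E(t_0,t).
\end{equation}
\end{enumerate}
The inequalities are required for all $t_0\ge0$, $x_0\in\R^n$, $w\in\U\times\S$ (with $u\equiv0$ in the first), $x\in\T(t_0,x_0,w)$ and $t\in[t_0,T_x)$.
\end{defin}

\begin{remark}\label{rem:restart}
Each inequality rules out finite escape, so the solutions it concerns have $T_x=\infty$. Moreover, the restriction of $x\in\T(t_0,x_0,w)$ to $[a,T_x)$ belongs to $\T(a,x(a),w)$. Hence the inequalities can be applied from any time $a$ along a solution. \mer
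\end{remark}

\section{Characterization of Strong iISS}

\subsection{Main result}

The hypotheses on $f$ and $g$ are those of \cite{HMC19}.

\begin{defin}\label{def:A}
The class $\AL$ consists of the functions $h:\R_{\ge0}\times\R^n\times\R^m\to\R^n$ with the following properties.
\begin{enumerate}[i)]
\item For some $\nu_h\in\K$ and some nondecreasing $N_h:\R_{\ge0}\to\R_{>0}$, the bound $|h(t,\xi,\mu)|\le N_h(|\xi|)(1+\nu_h(|\mu|))$ holds everywhere.
\item As $\mu\to0$, $h(t,\xi,\mu)\to h(t,\xi,0)$ uniformly for $t\ge0$ and $\xi$ in bounded sets.
\item Each point of $\R^n$ lies in an open ball on which $h(t,\cdot,0)$ is Lipschitz, with a constant independent of $t$.
\end{enumerate}
\end{defin}

\begin{teo}[{\cite[Theorem~3.1]{HMC19}}]\label{thm:main}
Let $f,g\in\AL$ and $\S\subset\I$. System (\ref{eq:is}) is strongly iISS uniformly over $\S$ if and only if, uniformly over $\S$, it is both strongly 0-GUAS and UBEBS.
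\end{teo}

We prove sufficiency in a more precise form. Let $\beta$ be as in (\ref{eq:guas}). Replacing the gain in (\ref{eq:ubebs}) by $(\max\{\rho_1,\nu_f\},\max\{\rho_2,\nu_g\})$ preserves that inequality, so we may assume that
\begin{equation}\label{eq:gain}
\rho_1\ge\nu_f,\qquad\rho_2\ge\nu_g.
\end{equation}
With this gain, which is also the one obtained in \cite{HMC19}, we will find $\gamma,\theta\in\Ki$ such that every solution with input in $\U\times\S$ satisfies
\begin{equation}\label{eq:main}
|x(t)|\le\beta(|x_0|,\ell/2)+\theta(|x_0|)\,e^{-\ell}+\gamma(E),
\end{equation}
where $\ell=\ell(t_0,t)$ and $E=E(t_0,t)$.

\subsection{Intermediate results}

An \emph{arc} is the restriction to a compact interval $[a,b]$ of a maximal solution, taken together with its input $w\in\U\times\S$. We will use two elementary facts.

First, an arc can be cut at any prescribed length, up to an error of one: if $0\le\lambda\le\ell(a,b)$, then
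\begin{equation}\label{eq:cut}
\lambda\le\ell(a,s)\le\lambda+1\quad\text{for some }s\in[a,b].
\end{equation}
Indeed, $\ell(a,\cdot)$ starts at zero, is increasing and right-continuous, and has jumps of size one. So the least $s$ with $\ell(a,s)\ge\lambda$ will do.

Second, a nondecreasing $\phi:\R_{\ge0}\to\R_{\ge0}$ with $\phi(0^+)=0$ has a majorant in $\Ki$, namely $r\mapsto r+\int_1^2\phi(vr)\,dv$. Continuity holds because, for $r>0$, the integral equals $r^{-1}\int_r^{2r}\phi$ and is at most $\phi(2r)$.

The following lemma is the only place where $f,g\in\AL$ is used. Its point is that $\delta$ does not depend on the length of the arc.

\begin{lema}\label{lem:pert}
Let $f,g\in\AL$, let (\ref{eq:guas}) hold uniformly over $\S$, and let the gain satisfy (\ref{eq:gain}). For all $R,\varepsilon>0$ there is $\delta>0$ such that every arc with $|x|\le R$ on $[a,b]$ and $E(a,b)\le\delta$ satisfies
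\begin{equation}\label{eq:pert}
|x(b)|\le\beta(|x(a)|,\ell(a,b))+\varepsilon.
\end{equation}
\end{lema}

\begin{IEEEproof}
Choose $T>0$ with $\beta(R,T)\le\varepsilon/2$. It is enough to prove (\ref{eq:pert}), with $\varepsilon/2$ in place of $\varepsilon$, for arcs of length at most $T+1$. Indeed, for a longer arc, (\ref{eq:cut}) with $\lambda=\ell(a,b)-T-1$ gives $s$ with $T\le\ell(s,b)\le T+1$. The estimate on $[s,b]$ then yields $|x(b)|\le\beta(R,T)+\varepsilon/2\le\varepsilon$.

Let $M:=\max\{R,\beta(R,0)\}$. The closed ball of radius $M$ about the origin is compact and convex, so by item iii) of Definition~\ref{def:A} the maps $f(t,\cdot,0)$ and $g(t,\cdot,0)$, $t\ge0$, have a common Lipschitz constant $L$ on it. For each $\eta>0$ there is $\kappa>0$ such that
\begin{equation}\label{eq:split}
|h(t,\xi,\mu)-h(t,\xi,0)|\le\eta+\kappa\,\nu_h(|\mu|)
\end{equation}
for $h\in\{f,g\}$, $t\ge0$, $|\xi|\le M$ and $\mu\in\R^m$. To see this, use item ii) to pick $\bar\mu>0$ such that the left side is at most $\eta$ when $|\mu|\le\bar\mu$. When $|\mu|>\bar\mu$, item i) bounds it by $N_h(M)(2+\nu_h(|\mu|))$, so $\kappa=\max_h N_h(M)(1+2/\nu_h(\bar\mu))$ works.

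Now consider an arc with $|x|\le R$, $E(a,b)\le\delta$ and $\ell(a,b)\le T+1$. Let $z\in\T(a,x(a),(0,\sigma))$, where $\sigma$ is the set of impulse times of the arc. By (\ref{eq:guas}), $z$ is defined on $[a,\infty)$ and $|z|\le M$. Put $d:=|x-z|$ and $p:=\eta(T+1)+\kappa\delta$. Subtracting the equations (\ref{eq:int}) for $x$ and $z$, and using (\ref{eq:split}) and (\ref{eq:gain}), we obtain $d\le y$ on $[a,b]$, where
\begin{equation}\label{eq:y}
y(t):=p+L\int_a^t d(s)\,ds+\sum_{\tau\in\sigma\cap(a,t]}L\,d(\tau^-).
\end{equation}
Between impulse times $\dot y\le Ly$, and at an impulse time $y(\tau)\le(1+L)y(\tau^-)\le e^Ly(\tau^-)$. Hence
\[
d(b)\le p\,e^{L\ell(a,b)}\le\big(\eta(T+1)+\kappa\delta\big)e^{L(T+1)}.
\]
Choose first $\eta$, which fixes $\kappa$, and then $\delta$ so that the right side is at most $\varepsilon/2$. These choices do not depend on the arc. Since $|x(b)|\le|z(b)|+d(b)$, applying (\ref{eq:guas}) to $z$ completes the proof.
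\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{IEEEproof}
($\Rightarrow$) Setting $u\equiv0$ in (\ref{eq:iiss}) gives (\ref{eq:guas}) with $\beta=\tilde\alpha^{-1}\circ\tilde\beta$. Let $\psi(r):=r+\tilde\beta(r,0)$. The right side of (\ref{eq:iiss}) is at most $\psi(|x_0|+E(t_0,t))$, which gives (\ref{eq:ubebs}) with $\alpha=\psi^{-1}\circ\tilde\alpha$ and $c=0$.

($\Leftarrow$) Assume (\ref{eq:guas}), (\ref{eq:ubebs}) and (\ref{eq:gain}). We construct the functions $\gamma$ and $\theta$ of (\ref{eq:main}) in turn.

\emph{Step 1: small initial states.} For $q\ge0$, let
\[
\gamma_0(q):=\sup\big[\,|x(b)|-\beta(|x(a)|,\ell(a,b))\,\big]_+ ,
\]
the supremum being over all arcs with $E(a,b)\le q$ and $|x(a)|\le1+q$. By (\ref{eq:ubebs}), these arcs satisfy $|x|\le\alpha^{-1}(1+2q+c)$, so the nondecreasing function $\gamma_0$ is finite. Given $\varepsilon>0$, Lemma~\ref{lem:pert} with $R=\alpha^{-1}(3+c)$ shows that $\gamma_0(q)\le\varepsilon$ for $q\le\min\{1,\delta\}$. Thus $\gamma_0$ has a majorant $\gamma\in\Ki$, and
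\begin{multline}\label{eq:local}
|x(b)|\le\beta(|x(a)|,\ell(a,b))+\gamma(q)\\
\text{whenever }E(a,b)\le q\text{ and }|x(a)|\le1+q.
\end{multline}

\emph{Step 2: arbitrary initial states.} For an arc on $[a,b]$, write $\ell=\ell(a,b)$ and $E=E(a,b)$. For $r\ge0$, let
\[
\theta_0(r):=\sup\,e^{\ell}\big[\,|x(b)|-\beta(|x(a)|,\ell/2)-\gamma(E)\,\big]_+ ,
\]
the supremum being over all arcs with $|x(a)|\le r$. By (\ref{eq:local}) with $q=E$, only arcs with $|x(a)|>1+E$ can contribute a positive value. In particular, $\theta_0=0$ on $[0,1]$.

We show that $\theta_0(r)$ is finite for each $r>1$. Put $R:=\alpha^{-1}(2r+c)$ and let $\delta$ be given by Lemma~\ref{lem:pert} for this $R$ and $\varepsilon=1/2$. Choose $T>0$ with $\beta(R,T)\le1/2$ and an integer $K\ge r/\delta$. Consider an arc with $1+E<|x(a)|\le r$. Then $E<r$, and (\ref{eq:ubebs}) gives $|x|\le R$ on $[a,b]$.

Suppose that $\ell\ge2K(T+1)$. Starting at $a$, use (\ref{eq:cut}) to cut off $K$ consecutive pieces, each of length between $T$ and $T+1$. One of them has energy at most $E/K\le\delta$. By Lemma~\ref{lem:pert}, its right endpoint $s$ satisfies
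\[
|x(s)|\le\beta(R,T)+1/2\le1<|x(a)|.
\]
Also, $\ell(s,b)\ge\ell-K(T+1)\ge\ell/2$. Applying (\ref{eq:local}) on $[s,b]$ with $q=E$, we get
\[
|x(b)|\le\beta(|x(a)|,\ell/2)+\gamma(E),
\]
so this arc contributes zero. Every arc contributing a positive value therefore has $\ell<2K(T+1)$ and $|x(b)|\le R$. It follows that $\theta_0(r)\le Re^{2K(T+1)}$.

Being nondecreasing, finite and zero on $[0,1]$, $\theta_0$ has a majorant $\theta\in\Ki$. By the definition of $\theta_0$, this proves (\ref{eq:main}).

Finally, let $\hat\beta(r,v):=\beta(r,v/2)+\theta(r)e^{-v}$, which is of class $\KL$. From (\ref{eq:main}) we have $|x(t)|/2\le\max\{\hat\beta(|x_0|,\ell),\gamma(E)\}$. Applying $\gamma^{-1}$ gives (\ref{eq:iiss}) with $\tilde\alpha(r)=\gamma^{-1}(r/2)$ and $\tilde\beta=\gamma^{-1}\circ\hat\beta$.
\end{IEEEproof}

\subsection{A later result by the same argument}

In \cite[Theorem~3.1]{HM20}, Theorem~\ref{thm:main} is extended in two ways. The proof above covers both.

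The first extension weakens item iii) of Definition~\ref{def:A} for the jump map. It asks only that for each $M>0$ there be $\omega\in\Ki$ with
\[
|g(t,\xi,0)-g(t,\zeta,0)|\le\omega(|\xi-\zeta|)
\]
for all $t\ge0$ and $|\xi|,|\zeta|\le M$. Only the bound on $d(b)$ in the proof of Lemma~\ref{lem:pert} is affected. Let $L$ be the Lipschitz constant for $f$ alone, and replace $L\,d(\tau^-)$ by $\omega(d(\tau^-))$ in (\ref{eq:y}). Then $d\le y$ still holds, as does $\dot y\le Ly$ between impulse times. At each of the at most $T+1$ impulse times, $y(\tau)\le y(\tau^-)+\omega(y(\tau^-))$. Hence $d(b)$ is at most the value at $p$ of the $(\lfloor T\rfloor+2)$-fold iterate of
\[
F(v):=e^{L(T+1)}\big(v+\omega(v)\big).
\]
This value tends to zero with $p$, so $\eta$ and $\delta$ can be chosen as before.

The second extension concerns families of systems $(\sigma,f,g)$, with the hypotheses and the stability estimates uniform over the family. It suffices to let arcs range over all members of the family and, in Lemma~\ref{lem:pert}, to take $z$ from the same member as $x$. Section~\ref{sec:proof} needs no change for either extension.

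\section{Conclusions}

For impulsive systems with flow and jump maps of class $\AL$, we have derived strong iISS from strong 0-GUAS and UBEBS by applying one perturbation lemma twice. Its use on a fixed ball with arbitrary accuracy gives the energy term of the iISS estimate. Its use on an arbitrary ball with fixed accuracy gives the decaying term. In the resulting bound (\ref{eq:main}), the transient is that of the zero-input estimate at half speed, plus an exponentially decaying correction.

\begin{thebibliography}{99}

\bibitem{HLT08}
J.~P. Hespanha, D.~Liberzon, and A.~R. Teel, ``Lyapunov conditions for input-to-state stability of impulsive systems,'' \emph{Automatica}, vol.~44, pp.~2735--2744, 2008.

\bibitem{S98}
E.~D. Sontag, ``Comments on integral variants of ISS,'' \emph{Systems \& Control Letters}, vol.~34, pp.~93--100, 1998.

\bibitem{ASW00}
D.~Angeli, E.~D. Sontag, and Y.~Wang, ``Further equivalences and semiglobal versions of integral input to state stability,'' \emph{Dynamics and Control}, vol.~10, pp.~127--149, 2000.

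\bibitem{HM18}
H.~Haimovich and J.~L. Mancilla-Aguilar, ``A characterization of integral ISS for switched and time-varying systems,'' \emph{IEEE Trans. Automatic Control}, vol.~63, 2018. arXiv:1702.00057.

\bibitem{HMC19}
H.~Haimovich, J.~L. Mancilla-Aguilar, and P.~Cardone, ``A characterization of strong iISS for time-varying impulsive systems,'' arXiv:1907.11673, 2019.

\bibitem{HM19non}
H.~Haimovich and J.~L. Mancilla-Aguilar, ``Nonrobustness of asymptotic stability of impulsive systems with inputs,'' arXiv:1910.07610, 2019.

\bibitem{HM20}
H.~Haimovich and J.~L. Mancilla-Aguilar, ``Strong ISS implies strong iISS for time-varying impulsive systems,'' \emph{Automatica}, vol.~122, 2020. arXiv:1909.00858.

\bibitem{MRH23}
J.~L. Mancilla-Aguilar, J.~E. Rojas-Ruiz, and H.~Haimovich, ``Characterization of integral input-to-state stability for nonlinear time-varying systems of infinite dimension,'' \emph{SIAM J. Control and Optimization}, vol.~61, 2023. arXiv:2205.15993.

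\bibitem{SW95}
E.~D. Sontag and Y.~Wang, ``On characterizations of the input-to-state stability property,'' \emph{Systems \& Control Letters}, vol.~24, pp.~351--359, 1995.

\bibitem{HLR88}
J.~K. Hale, X.-B. Lin, and G.~Raugel, ``Upper semicontinuity of attractors for approximations of semigroups and partial differential equations,'' \emph{Mathematics of Computation}, vol.~50, pp.~89--123, 1988.

\bibitem{GST12}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{MW18}
A.~Mironchenko and F.~Wirth, ``Characterizations of input-to-state stability for infinite-dimensional systems,'' \emph{IEEE Trans. Automatic Control}, vol.~63, 2018.

\bibitem{Hale80}
J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd~ed. Krieger, 1980.

\end{thebibliography}

\end{document}
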